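# The critical separation for counting asymmetric communities in generic directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed network can have different numbers $K_s$ and $K_r$ of sender and receiver communities, and the larger number then exceeds the rank of the mean matrix. Existing guarantees for estimating this pair in a dense stochastic co-block model on $n$ nodes need a separation above $n^{-1/2}$, the scale at which singular vectors become informative. We determine the separation that generic models require. For every fixed pair $(K_s,K_r)\ne(1,1)$, a sequential test based on signed tree counts is consistent at almost every model when the separation is much larger than $n^{-1/2-1/(2\ell^*)}$. No estimator has this property when it is much smaller. The integer $\ell^*$ solves an interpolation problem whose variables are indexed by rooted trees. It equals $2K-2$ for the pair $(K,1)$. For the pair $(K,K)$ it is asymptotic to $\log K/\log\alpha$, where $\alpha=2.9557\ldots$ is Otter's tree constant, and we also find the second-order term. For square models we determine the critical separation for estimating the block matrix, which is always polynomially larger. Just above the counting threshold, $K$ can be estimated although the network is indistinguishable from one whose block matrix has rank at most $K^{1/2+o(1)}$. The results hold down to bounded average degree, and for undirected networks.

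## 1. Introduction

In networks of citations, messages or followers, every node both sends and receives edges, and the two roles need not be organized alike. The stochastic co-block model (ScBM) of Rohe et al. (2016) therefore gives each node one of $K_s$ sender labels and one of $K_r$ receiver labels. Clustering methods for this model take both numbers as input, so the numbers must be estimated first.

For undirected networks, the available tools include goodness-of-fit tests (Lei, 2016; Jin et al., 2023), cross-validation (Chen and Lei, 2018) and penalized likelihood (Wang and Bickel, 2017; Cerqueira et al., 2026). Qing (2025) posed the joint problem for the ScBM and proposed a sequential test based on the largest singular value of a residual matrix. Qing (2026) treats multi-layer networks, and Yang et al. (2026) prove consistency of cross-validation for bipartite networks. All these guarantees concern communities strong enough to be located. For fixed community numbers in a dense network, this requires a separation $\delta_n$ of order at least $n^{-1/2}$.

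There are reasons to expect the same barrier for counting. Jin et al. (2023) prove a worst-case lower bound at the spectral scale in the degree-corrected model. In planted subgraph models, counting is as hard as finding for low-degree algorithms (Rush et al., 2022; Skeja et al., 2026). However, degrees can distinguish one community from several below the spectral scale (Cammarata and Ke, 2023; Bangachev and Bresler, 2025). The asymmetric problem suggests that much more is possible. If $K_r=1$, then $K_s$ is the order of a mixture of out-degree distributions, and moments can identify a mixture whose components overlap almost entirely (Lindsay, 1989; Heinrich and Kahn, 2018; Wu and Yang, 2020). For a general pair, each side is a mixture whose coordinates are defined through the unobserved other side.

This paper finds the critical separation for every pair. We state the results here for dense networks, with $K_{\max}$ and $K_{\min}$ the larger and smaller community number.

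- **The exact exponent.** We define an integer $\ell^*(K_s,K_r)$ by polynomial interpolation. Consistent joint estimation at almost every model is possible if $\delta_n\gg n^{-1/2-1/(2\ell^*)}$ and impossible if $\delta_n\ll n^{-1/2-1/(2\ell^*)}$. Near this threshold no label can be predicted asymptotically better than from its prior.

- **Its dependence on the community numbers.** If $K_{\min}=d$ is fixed, then $\ell^*\sim c_dK_{\max}^{1/d}$ with an explicit $c_d$. If $K_{\min}$ is at least a fixed power of $K_{\max}$, then
$$\ell^*=\frac{\log K_{\max}+(1+o(1))\sqrt{3\log K_{\max}\,\log\log K_{\max}}}{\log\alpha}.$$

- **Counting is easier than fitting.** For $K_s=K_r=K$, the block matrix can be estimated down to $n^{-1/2-1/(4w_K-2)}$ and no further, where $w_K$ is the number of vertices of the $K$-th smallest rooted tree. Fitting needs trees asymptotically twice as large as counting does.

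Several ingredients come from earlier work. Bickel et al. (2011) identified block models from counts of acyclic patterns. Tree densities characterize fractional isomorphism (Grebík and Rocha, 2022), and Dan (2026) studies their limits as test statistics. Our interpolation problem is a weighted version of the one solved by Alexander and Hirschowitz (1995). We analyze it by adapting the stationarity argument of Ådlandsvik (1987) and Taveira Blomenhofer and Casarotti (2023). The lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). The step that yields the exact exponent is a transfer, in both directions, between co-block models and mixtures with weighted coordinates (Lemmas 2 and 3). It is modelled on Jacobi matrices and quadrature in the classical moment problem.

## 2. Model formulation and problem statement

### 2.1. Stochastic co-block model

**Definition 1.** A *shape* is a triple $\theta=(p,q,H)$, where $p$ and $q$ are positive probability vectors of lengths $K_s$ and $K_r$, and $H\in\mathbb R^{K_s\times K_r}$. The set of shapes is $\Theta(K_s,K_r)$. Under $\mathbb P_\theta$, the labels $g^s(i)\sim p$ and $g^r(i)\sim q$, $i\le n$, are all independent. Given the labels, the entries $A(i,j)$, $i\ne j$, are independent Bernoulli variables with means $B(g^s(i),g^r(j))$, where
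$$B(a,b)=\rho_n+\delta_nH(a,b),\qquad \delta_n>0 .$$

The shape is fixed as $n\to\infty$, and "almost every" refers to Lebesgue measure on $\Theta(K_s,K_r)$. Repeated rows and columns are allowed, but almost every shape has none. For such a shape, the separation defined by Qing (2025) is a constant multiple of $\delta_n$.

### 2.2. Core problem: the separation needed for joint estimation

An estimator is *generically consistent* on $\Theta(K_s,K_r)$ if
$$\mathbb P_\theta\big((\hat K_s,\hat K_r)=(K_s,K_r)\big)\to1\quad\text{for almost every }\theta\in\Theta(K_s,K_r).$$
We ask how fast $\delta_n$ may decay if one estimator must be generically consistent both on $\Theta(K_s,K_r)$ and on the smaller models.

### 2.3. Theoretical assumptions

Put $\sigma_n^2=\rho_n(1-\rho_n)$, and define the signal strength $\eta_n=\delta_n\sqrt n/\sigma_n$.

**Assumption 1 (Average degree).** $n\sigma_n^2\ge1$.

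**Assumption 2 (Weak separation).** $\eta_n\to0$.

Both assumptions are in force throughout. They give $\delta_n/\sigma_n^2\to0$, so $B$ has entries in $(0,1)$ for large $n$. Even when all other labels are known, changing the sender label of one node changes the law of its row by only $O(\eta_n^2)$ in Kullback–Leibler divergence. The same holds for receiver labels. Thus no method can recover the communities, even partially.

## 3. Goodness-of-fit test

### 3.1. Ideal statistics and the counting index

A *sender–receiver tree* $T$ is a finite tree whose vertices are marked as senders or receivers, so that every edge joins a sender to a receiver. Let $|T|$ be its number of edges. Its density is
$$t(T,\theta)=\mathbb E\prod_{(u,v)\in T}H(a_u,b_v),$$
where the senders $u$ have independent labels $a_u\sim p$ and the receivers $v$ have independent labels $b_v\sim q$. Let $t_\ell(\theta)$ be the vector of densities with $|T|\le\ell$. The next lemma shows that small trees carry all the available information.

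**Lemma 1.** *Let $\ell\ge2$, and let $\theta_1,\theta_2$ be shapes of any sizes with $t_{\ell-1}(\theta_1)=t_{\ell-1}(\theta_2)$. Then*
$$\mathrm{TV}(\mathbb P_{\theta_1},\mathbb P_{\theta_2})^2=O(\eta_n^4+n\eta_n^{2\ell}).$$

We must therefore find how large the trees have to be to reveal the community numbers. List the unlabelled rooted trees as $T_1,T_2,\ldots$ in nondecreasing order of size, and let $w_i$ be the number of vertices of $T_i$:
$$(w_1,w_2,\ldots)=(1,2,3,3,4,4,4,4,5,\ldots).$$
Give the variable $x_i$ weight $w_i$. The weight of a monomial is the sum of the weights of its factors. Let $\mathcal P_d(\ell)$ be the span of the monomials in $x_1,\ldots,x_d$ of weight at most $\ell$, and let $N_d(\ell)$ be its dimension. A polynomial is *singular* at a point if it and its gradient vanish there.

**Definition 2 (Counting index).** Let $\kappa_d(\ell)$ be the least $k$ for which there are $k$ points of $\mathbb R^d$ such that no nonzero member of $\mathcal P_d(\ell)$ is singular at all of them. Set
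$$\ell^*=\ell^*(K_s,K_r)=\min\{\ell:\ \kappa_{K_{\min}}(\ell)\ge K_{\max}\}.$$

The number $\kappa_d(\ell)$ is nondecreasing in $d$ and $\ell$, and is found by computing the rank of a matrix at generic points. Since $\kappa_d(1)=1$ and $\kappa_1(\ell)=\lceil(\ell+1)/2\rceil$, we have $2\le\ell^*\le2K_{\max}-2$ whenever $K_{\max}\ge2$.

From now on we take $K_s\ge K_r$ and $K_s\ge2$. Transposition gives the case $K_r>K_s$. A pair $(k_s,k_r)$ is *underfitted* if $k_s<K_s$ or $k_r<K_r$. Its other coordinate may be arbitrarily large.

**Theorem 1.**

*(a) For almost every $\theta\in\Theta(K_s,K_r)$, the vector $t_{\ell^*}(\theta)$ is at positive distance from the set of vectors $t_{\ell^*}(\theta')$ of underfitted shapes.*

*(b) Whatever null sets are removed from $\Theta(K_s,K_r)$ and $\Theta(K_s-1,K_r)$, there remain a shape $\theta$ in the first and a shape $\theta'$ in the second with $t_{\ell^*-1}(\theta)=t_{\ell^*-1}(\theta')$.*

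*(c) If $\ell\ge1$ and $K_s>N_{K_r}(\ell)$, then for every $\theta\in\Theta(K_s,K_r)$ there is $\theta'\in\Theta(K_s-1,K_r)$ with $t_\ell(\theta')=t_\ell(\theta)$.*

### 3.2. Test statistic and its asymptotic behavior

Fix an integer $L$. Take $L+3$ disjoint groups of $n_0=\lfloor n/(L+3)\rfloor$ nodes, denoted $V_0,\ldots,V_{L+2}$. Let $\hat\rho$ be the density of edges from $V_{L+1}$ to $V_{L+2}$, and form the residual matrix
$$\hat R(i,j)=\frac{A(i,j)-\hat\rho}{\sqrt{n\hat\rho(1-\hat\rho)}} .$$
Set $\hat R=0$ if the denominator vanishes. For a tree with vertices $0,\ldots,|T|$, where $|T|\le L$, put
$$\hat\tau(T)=n_0^{-|T|-1}\sum_{i_0\in V_0,\ldots,i_{|T|}\in V_{|T|}}\ \prod_{(u,v)\in T}n\hat R(i_u,i_v).$$
The statistic for a candidate pair is
$$\hat T_n(k_s,k_r)=\sqrt n\inf_{\theta'\in\Theta(k_s,k_r)}\ \max_{|T|\le L}\big|\hat\tau(T)-t(T,\theta')\big| .$$
It uses no clustering and no knowledge of $\rho_n$ or $\delta_n$.

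**Theorem 2.** *For every $\theta\in\Theta(K_s,K_r)$, we have $\hat T_n(K_s,K_r)=O_P(1)$. If $L\ge\ell^*$ and $n\eta_n^{2\ell^*}\to\infty$, then for almost every $\theta$ there is $c>0$ such that*
$$\mathbb P_\theta\big(\hat T_n(k_s,k_r)\ge c\sqrt n\,\eta_n^{\ell^*}\text{ for all underfitted }(k_s,k_r)\big)\to1 .$$

The first assertion also holds for the pair $(1,1)$.

## 4. Sequential estimation of community numbers

### 4.1. Sequential testing algorithm and its optimality

We search the candidates in the order used by Qing (2025).

> **Algorithm 1 (TreeGoF).**
> **Input:** $A$, a fixed bound $\bar K\ge K_{\max}$, and a threshold $\omega_n$.
> 1. Compute $\hat\tau(T)$ for $|T|\le L=2\bar K-2$.
> 2. Order the pairs in $\{1,\ldots,\bar K\}^2$ by $k_s+k_r$, and then by $k_s$.
> 3. Return the first pair with $\hat T_n(k_s,k_r)<\omega_n$, or $(\bar K,\bar K)$ if there is none.

Step 1 takes $O(n^2)$ arithmetic operations, by summing from the leaves inward. Each comparison in Step 3 asks whether a system of polynomial inequalities is feasible, and the size of that system does not depend on $n$.

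**Theorem 3 (Critical separation).**

*(a) If $n\eta_n^{2\ell^*}\to\infty$, then TreeGoF is generically consistent on $\Theta(k_s,k_r)$ for all $k_s\le K_s$ and $k_r\le K_r$, for any threshold with $1\ll\omega_n^2\ll n\eta_n^{2\ell^*}$.*

*(b) If $n\eta_n^{2\ell^*}\to0$, then no estimator is generically consistent on both $\Theta(K_s,K_r)$ and $\Theta(K_s-1,K_r)$, even when $\rho_n$ and $\delta_n$ are known.*

*(c) If $\ell\ge1$, $K_s>N_{K_r}(\ell)$ and $n\eta_n^{2\ell+2}\to0$, then for every $\theta\in\Theta(K_s,K_r)$ there is $\theta'\in\Theta(K_s-1,K_r)$ with $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$.*

The critical separation is therefore
$$\delta_n\asymp\sigma_n\,n^{-1/2-1/(2\ell^*)} .$$

**Remark 1.** A null set must in general be excluded. If all weighted row and column means of $H$ are equal, as in a balanced planted partition, then its tree densities are those of a one-block model. By Lemma 1, it cannot be counted when $\eta_n$ is polynomially small.

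**Remark 2.** Each $\hat\tau(T)$ uses any given node in only one role. Theorems 2 and 3(a) therefore also hold when the two labels of a node are dependent.

### 4.2. The size of the counting index

Let $r_s$ be the number of rooted trees on $s$ vertices. Otter (1948) proved that $r_s\sim c\,\alpha^ss^{-3/2}$, with $c>0$ and $\alpha=2.9557\ldots$. Define
$$R_d(\ell)=\max_{0\le j\le d}\frac{N_j(\ell)}{j+1}.$$

**Theorem 4.** *For all $d,\ell\ge1$,*
$$R_d(\ell)\le\kappa_d(\ell)\le R_d(\ell)+\min\Big\{d,\ \frac{2N_d(\ell)}{R_d(\ell)}\Big\}.\tag{1}$$
*As $K=K_{\max}\to\infty$, the following hold.*

*(a) If $K_{\min}=d$ is fixed, then $\ell^*\sim\big((d+1)!\,w_1\cdots w_d\,K\big)^{1/d}$.*

*(b) If $K_{\min}\ge K^{c}$ for a fixed $c>0$, then*
$$\ell^*=\frac{\log K+(1+o(1))\sqrt{3\log K\,\log\log K}}{\log\alpha}.$$

Thus additional receiver communities make the senders easier to count, although none of them can be located. With one, two or three receiver communities, $\ell^*$ grows like $2K$, $(12K)^{1/2}$ and $(144K)^{1/3}$. Since $N_d(\ell)=O(\alpha^\ell)$ uniformly in $d$, Theorem 3(c) shows that the leading term in (b) cannot be improved at any individual shape.

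**Example 1.** The first values of $\ell^*$ are as follows.

| $K_{\max}$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $K_{\min}=1$ | 2 | 4 | 6 | 8 | 10 |
| $K_{\min}\ge2$ | 2 | 4 | 4 | 6 | 6 |

In dense networks, the critical separations for $(2,2)$, $(4,3)$ and $(5,4)$ are $n^{-3/4}$, $n^{-5/8}$ and $n^{-7/12}$.

### 4.3. Comparison with estimation of the block matrix and its rank

**Theorem 5.** *Let $K_s=K_r=K\ge2$ and $\ell^\dagger=2w_K-1$, and let $\rho_n,\delta_n$ be known. Then $\ell^*<\ell^\dagger$, and the following hold.*

*(a) If $n\eta_n^{2\ell^\dagger}\to\infty$, there is an estimator of $\theta$, up to relabelling, with error $O_P\big((n\eta_n^{2\ell^\dagger})^{-1/2}\big)$ at almost every shape.*

*(b) If $n\eta_n^{2\ell^\dagger}\to0$, no estimator of $\theta$, up to relabelling, is consistent at almost every shape.*

*(c) If $n\eta_n^{2\ell^*+2}\to0$, then for every $\theta$ there is $\theta'$ with $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\to0$ whose block matrix has rank at most $C\alpha^{\ell^*/2}$, where $C$ is absolute.*

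As $K\to\infty$, we have $\ell^\dagger\sim2\ell^*$, and the bound in (c) is $K^{1/2+o(1)}$. Consider the range
$$n^{-1/\ell^*}\ll\eta_n^2\ll n^{-1/(\ell^*+1)} .$$
Here TreeGoF finds $K$ for almost every shape, but no test can certify that the rank exceeds $K^{1/2+o(1)}$. So counting communities differs from estimating rank even for square block matrices of full rank.

### 4.4. Undirected networks

In the undirected model each node has one label with law $p$, the matrix $H$ is symmetric, and each unordered pair is observed once. Write $\Theta^{\rm sym}(K)$ for the set of these shapes.

**Theorem 6.** *Theorems 3(a), 3(b) and 5 hold in the undirected model with $\ell^*=\ell^*(K,K)$. Here TreeGoF searches over $\Theta^{\rm sym}(1),\Theta^{\rm sym}(2),\ldots$, and the smaller model in Theorem 3(b) is $\Theta^{\rm sym}(K-1)$.*

## 5. Conclusion

For every pair of community numbers, we have found the separation at which generically consistent estimation becomes possible. It lies polynomially below the scale needed to locate communities. For square models, it also lies polynomially below the scale needed to estimate the block matrix. Its exponent is governed by the enumeration of rooted trees.

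The results concern a fixed shape with a single scale of separation. Their constants depend on the shape, and for large community numbers the gain over $n^{-1/2}$ appears only in very large networks. The method also relies on the block model being exact, since free degree parameters would absorb part of the information in the trees. Degree correction, community numbers that grow with $n$, and the further gain available from dependent sender and receiver labels are not treated here.

## Appendix A. Proofs for the counting index

Regard $H$ as an operator $\mathsf H:L^2(q)\to L^2(p)$, given by $(\mathsf Hf)(a)=\sum_bH(a,b)q_bf(b)$, with adjoint $\mathsf H^*$. Products of vectors are taken entrywise.

If deleting the root of $T_i$ leaves the rooted trees $T_{j_1},\ldots,T_{j_r}$, put $m_i=x_{j_1}\cdots x_{j_r}$. In particular $m_1=1$. Every monomial occurs exactly once in the list $m_1,m_2,\ldots$. The monomial $m_i$ has weight $w_i-1$, so it involves only variables $x_j$ with $w_j<w_i$. We may therefore define the *coordinates* of a shape recursively by
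$$X_i=\mathsf H\,m_i(Y),\qquad Y_i=\mathsf H^*m_i(X).\tag{2}$$
Summing from the leaves shows that the density of $T_i$ is $\sum_ap_am_i(X(a))$ when its root is a sender, and $\sum_bq_bm_i(Y(b))$ when its root is a receiver.

The coordinates are not free, because rerooting a tree gives identities among their moments. The first lemma shows that they are free up to a change of variables.

**Lemma 2 (Realization).** *Let $k\ge d$, and let $p,q$ be positive probability vectors of lengths $k,d$. Let $\xi_1,\ldots,\xi_d\in\mathbb R^k$ and $\upsilon_1,\ldots,\upsilon_d\in\mathbb R^d$. Suppose that $(m_i(\xi))_{i\le d}$ and $(m_i(\upsilon))_{i\le d}$ are both linearly independent. Put*
$$\mathcal F_s=\{P(\xi):P\in\mathcal P_d(s)\},\qquad \mathcal G_s=\{P(\upsilon):P\in\mathcal P_d(s)\}.$$
*Then there is a shape $(p,q,H)$ with*
$$X_i-\xi_i\in\mathcal F_{w_i-1},\qquad Y_i-\upsilon_i\in\mathcal G_{w_i-1}\qquad(i\le d).\tag{3}$$
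*If $(p,\xi)=(q,\upsilon)$, then $H$ can be taken symmetric.*

*Proof.* Let $\mathcal F^s$ be the orthogonal complement of $\mathcal F_{s-1}$ in $\mathcal F_s$, with $\mathcal F_{-1}=0$. Define $\mathcal G^s$ in the same way.

Consider the indices $i\le d$ with $w_i=s+1$. Their vectors $m_i(\upsilon)$ have independent projections on $\mathcal G^s$, because $\mathcal G_{s-1}$ is spanned by earlier members of the same independent family. Hence there is a linear map $\mathcal G^s\to\mathcal F^{s+1}$ that sends the projection of each such $m_i(\upsilon)$ to the projection of $\xi_i$. Let $\mathsf A$ be the direct sum of these maps over $s$, extended by zero. Construct $\mathsf C$, which maps $\mathcal F^s$ into $\mathcal G^{s+1}$, by exchanging the two sides. Set
$$\mathsf H=\mathsf A+\mathsf C^* .$$

The adjoints $\mathsf A^*$ and $\mathsf C^*$ lower the index $s$ by one. Therefore $\mathsf H\mathcal G_s\subset\mathcal F_{s+1}$ and $\mathsf Hm_i(\upsilon)\in\xi_i+\mathcal F_{w_i-1}$, and the same holds for $\mathsf H^*$ with the sides exchanged.

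Suppose that (3) holds for all indices below $i$. Then $m_i(Y)-m_i(\upsilon)\in\mathcal G_{w_i-2}$, so (2) gives $X_i\in\xi_i+\mathcal F_{w_i-1}$. The argument for $Y_i$ is identical, and (3) follows by induction. In the symmetric case take $\mathsf C=\mathsf A$. ∎

We use two consequences of (3). First, $m_i(X)$ differs from $m_i(\xi)$ by a combination of earlier $m_j(\xi)$. So $(m_i(X))_{i\le d}$ is independent, and likewise $(m_i(Y))_{i\le d}$. Second,
$$(X_1(a),\ldots,X_d(a))=\Psi(\xi(a)),\qquad\Psi(x)_i=x_i+Q_i(x),\quad Q_i\in\mathcal P_d(w_i-1).\tag{4}$$
The map $\Psi$ is triangular, hence a bijection of $\mathbb R^d$. Also, $P\mapsto P\circ\Psi$ is a linear automorphism of every $\mathcal P_d(\ell)$.

For the opposite direction, fix $\ell\ge1$ and call $i$ *light* if $w_i\le\lceil\ell/2\rceil$. Every tree has a centroid, that is, a vertex whose deletion leaves components with at most half of the vertices. Rooting each tree at a centroid proves the following fact.

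**(C)** *The vector $t_\ell(\theta)$ is determined by the moments, of weight at most $\ell$, of the light $X_i$ under $p$ and of the light $Y_i$ under $q$.*

**Lemma 3 (Replacement).** *Let $\theta=(p,q,H)$ be a shape. Let $p'$ be a positive probability vector of length $k$, and let $X_i'\in\mathbb R^k$ for light $i$. Suppose that*

*(i) the light $X_i'$ under $p'$ have the same moments of weight at most $\ell$ as the light $X_i$ under $p$;*

*(ii) every linear relation among the vectors $m_i(Y)$, $i$ light, also holds among the $X_i'$.*

*Then $t_\ell(p',q,H')=t_\ell(\theta)$ for some $H'$ whose rank is at most twice the number of light indices. If $\theta$ is symmetric, the same holds for a symmetric shape $(p',p',H')$.*

*Proof.* All indices below are light, so $m_im_j$ and $x_im_j$ have weight at most $\ell$. Let $U$ be the span of the $m_i(Y)$ and $W$ the span of the $m_i(X')$, with orthogonal projections $\Pi_U$ and $\Pi_W$.

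By (ii), there is a linear map $\mathsf A$ with $\mathsf Am_i(Y)=X_i'$ that vanishes on $U^\perp$. By (i), the families $m_i(X')$ and $m_i(X)$ have the same Gram matrix, and so the same linear relations. Since $Y_i=\mathsf H^*m_i(X)$, there is a linear map $\mathsf C$ with $\mathsf Cm_i(X')=Y_i$ that vanishes on $W^\perp$. By (i) again,
$$\langle X_i',m_j(X')\rangle_{p'}=\langle X_i,m_j(X)\rangle_p=\langle m_i(Y),Y_j\rangle_q .\tag{5}$$
Thus $\mathsf A^*m_j(X')=\Pi_UY_j$. The operator
$$\mathsf H'=\mathsf A+\mathsf C^*(I-\Pi_U)$$
therefore satisfies $\mathsf H'm_i(Y)=X_i'$ and $\mathsf H'^*m_i(X')=Y_i$, and it obeys the rank bound. By induction in (2), the light coordinates of $(p',q,H')$ are $X'$ and $Y$. Now apply (C).

In the symmetric case $X=Y$. By (ii) and the equality of Gram matrices, there is a map $\mathsf A$ with $\mathsf Am_i(X')=X_i'$ that vanishes on $W^\perp$. By (5), $\Pi_W\mathsf A$ is self-adjoint. Then $\mathsf H'=\mathsf A+\mathsf A^*(I-\Pi_W)$ is self-adjoint and agrees with $\mathsf A$ on $W$. Its light coordinates are $X'$, and (C) applies again. ∎

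### Proof of Theorem 1

Put $d=K_r$ and $k=K_s-1$. For a given $\ell$, let $\mathcal V$ be the dual space of $\mathcal P_d(\ell)$. Let $\mathrm{ev}_x\in\mathcal V$ be evaluation at $x$. Let $\mathcal T_x\subset\mathcal V$ be the span of $\mathrm{ev}_x$ and the first partial derivatives at $x$. By duality, $\kappa_d(\ell)$ is the least number of spaces $\mathcal T_x$ that can span $\mathcal V$. Consider the polynomial map
$$\mu_k(p,\xi)=\sum_{a\le k}p_a\,\mathrm{ev}_{\xi(a)},\qquad p\in\mathbb R^k,\quad \xi(a)\in\mathbb R^d .$$
The image of its differential lies in $\sum_a\mathcal T_{\xi(a)}$, with equality when all $p_a\ne0$.

A shape of any size defines the functional
$$L_\theta=\sum_ap_a\,\mathrm{ev}_{(X_1(a),\ldots,X_d(a))}\in\mathcal V .$$
Its values on monomials are entries of $t_\ell(\theta)$.

**Part (a).** Take $\ell=\ell^*$, so that $k<\kappa_d(\ell)$. The differential of $\mu_k$ is nowhere surjective, so the Zariski closure $\Sigma$ of its image is a proper subset of $\mathcal V$. The set $\Sigma$ is a cone. It is invariant under the maps induced by (4), because these permute the evaluations.

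The image of $\mu_{k+1}$ is not contained in $\Sigma$. Otherwise $\Sigma+\mathbb R\,\mathrm{ev}_x\subset\Sigma$ for all $x$. As the evaluations span $\mathcal V$, this would give $\Sigma=\mathcal V$.

Hence $\mu_{k+1}(p,\xi)\notin\Sigma$ for almost every $(p,\xi)$. Choose such a pair with $p>0$, and normalize $p$. Distinct monomials are linearly independent functions and $K_s\ge d$, so almost every $\xi$ and $\upsilon$ also satisfy the hypothesis of Lemma 2. That lemma and (4) give $\theta\in\Theta(K_s,d)$ with $L_\theta\notin\Sigma$.

Choose a polynomial that vanishes on $\Sigma$ but not at this $L_\theta$. It defines a polynomial $D$ in the entries of $t_\ell$. This polynomial vanishes at every shape with fewer than $K_s$ rows, whatever its number of columns. It is not identically zero on $\Theta(K_s,d)$, so it is nonzero there almost everywhere.

If $d\ge2$, then $d\le\kappa_d(\ell)$, so the same argument applies to the pair $(d,d)$ with the sides exchanged. It gives a polynomial $D'$ that vanishes at every shape with fewer than $d$ columns but not identically on $\Theta(d,d)$. Splitting a row into copies leaves tree densities unchanged, so $D'$ does not vanish identically on $\Theta(K_s,d)$ either. If $d=1$, put $D'=1$.

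The product $DD'$ vanishes on the closure of the underfitted vectors and is nonzero at almost every $\theta$. This proves (a).

**Part (b).** Take $\ell=\ell^*-1$, so that $k\ge\kappa_d(\ell)$.

*Step 1: an open set of shapes can be matched.* The map $\mu_k$ is a submersion at some point with $p>0$. Thus $\mathcal C=\{\mu_k(p,\xi):p>0\}$ has nonempty interior. This interior is a cone, invariant under the maps induced by (4).

Start from an interior point, add an atom of small mass, perturb the atoms, and normalize. This gives a pair $(p,\xi)$ with $K_s$ atoms that satisfies the hypothesis of Lemma 2 and has $\mu_{k+1}(p,\xi)\in\operatorname{int}\mathcal C$. Consequently the open set
$$O=\{\theta\in\Theta(K_s,d):\ L_\theta\in\operatorname{int}\mathcal C,\ (m_i(Y))_{i\le d}\text{ is a basis of }\mathbb R^d\}$$
is nonempty.

For $\theta\in O$, write $L_\theta=\mu_k(p',X')$ with $p'>0$. Evaluating at the constant $1$ shows that $p'$ is a probability vector. For $i>d$, write $m_i(Y)=\sum_{j\le d}c_{ij}m_j(Y)$. Then $X_i=\sum_jc_{ij}X_j$, and we set $X_i'=\sum_jc_{ij}X_j'$. Condition (ii) of Lemma 3 holds by construction. Condition (i) holds because $w_j\le w_i$ in these sums. Hence $t_\ell(O)\subset t_\ell(\Theta(k,d))$.

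*Step 2: null sets can be avoided.* Let $r$ and $r'$ be the maximal Jacobian ranks of $t_\ell$ on the affine spans of $\Theta(K_s,d)$ and $\Theta(k,d)$. The image of a nonempty open set under a polynomial map has dimension equal to the maximal rank. So Step 1 gives $r\le r'$.

Choose $\theta_0'\in\Theta(k,d)$ at which the rank is $r'$, and append a row of probability zero to obtain a point $\theta_0$. The rank at $\theta_0$ is at least $r'$. Thus $r=r'$, and both ranks are constant near these points.

By the constant rank theorem, $t_\ell$ is a submersion from a neighbourhood of $\theta_0$ onto an $r$-dimensional manifold. It also maps a small neighbourhood of $\theta_0'$ submersively onto an open part of that manifold containing $t_\ell(\theta_0)$. Shapes in $\Theta(K_s,d)$ accumulate at $\theta_0$. So some nonempty open subset of the manifold is covered submersively by both parameter spaces.

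Under a submersion, a set of full measure meets almost every fibre, by Fubini's theorem. Hence some fibre contains retained shapes from both spaces.

**Part (c).** Select greedily a maximal independent subfamily $m_{i_1}(Y),\ldots,m_{i_r}(Y)$ of the sequence $(m_i(Y))$. Then $r\le d$ and $w_{i_s}\ge w_s$. Each $X_i$ is a combination of those $X_{i_s}$ with $i_s\le i$. The polynomials of weight at most $\ell$ in all the $X_i$ therefore span a space of dimension at most $N_d(\ell)$, and this space contains the constants.

By Carathéodory's theorem, some probability vector supported on at most $N_d(\ell)<K_s$ rows gives these polynomials the same means as $p$. Apply Lemma 3 with $X'$ the restriction of $X$ to that support. Then split rows into copies if needed. ∎

### Proof of Theorem 4

**Step 1: inequality (1).** For a polynomial in $j$ variables, being singular at a point imposes $j+1$ linear conditions. This gives the lower bound.

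For the upper bound, let $s_k$ be the maximal dimension of $\mathcal T_{y_1}+\cdots+\mathcal T_{y_k}$, with $s_0=0$, and put $\Delta_k=s_k-s_{k-1}$. The maximum is attained almost everywhere. Translations preserve $\mathcal P_d(\ell)$, so this remains true when one point is prescribed. Hence, for every $x$ and almost every $y$,
$$\dim\Big(\mathcal T_x\cap\sum_{i<k}\mathcal T_{y_i}\Big)=s_1-\Delta_k .\tag{6}$$
Thus $\Delta_k$ is nonincreasing. If $\Delta_k=0$, almost every sum of $k-1$ spaces contains any prescribed finite set of evaluations, so $\kappa_d(\ell)\le k-1$.

We claim that
$$\Delta_k=\Delta_{k+1}>0\quad\Longrightarrow\quad k+1\le R_d(\ell).\tag{7}$$

Assume the left side and fix $x$. By (6), for almost every $y_1,\ldots,y_k$, the intersection of $\mathcal T_x$ with $\sum_{i\le k}\mathcal T_{y_i}$ is unchanged when any one summand is deleted. Exchanging the points one at a time shows that the intersection in (6) is almost everywhere equal to a fixed subspace $\mathcal L_x$. These subspaces transform equivariantly under translations and under rescalings of individual variables.

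Let $\mathcal L=\sum_x\mathcal L_x$. Finitely many terms span this sum, so $\mathcal L\subset\sum_{i<k}\mathcal T_{y_i}$ almost everywhere. For almost every $y_0,\ldots,y_k$, each $\mathcal T_{y_i}$ therefore meets the sum of the others, which contains $\mathcal L$, exactly in $\mathcal L_{y_i}\subset\mathcal L$. So the images of these $k+1$ spaces in $\mathcal V/\mathcal L$ are independent, and each has dimension $\Delta_k>0$.

The annihilator $\mathcal Q\subset\mathcal P_d(\ell)$ of $\mathcal L$ is thus nonzero. It is invariant under rescalings, so it is spanned by monomials. It is invariant under translations, so it is closed under differentiation. If exactly $j$ variables occur in $\mathcal Q$, then $\mathcal Q$ contains these variables and the constants. The image of each $\mathcal T_x$ in $\mathcal Q^*=\mathcal V/\mathcal L$ then has dimension $j+1$. Since the weights are nondecreasing,
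$$(k+1)(j+1)\le\dim\mathcal Q\le N_j(\ell).$$
This proves (7).

Put $k_0=\lfloor R_d(\ell)\rfloor\ge R_d(\ell)/2$. By (7), from $k_0$ onward the sequence $\Delta_k$ decreases strictly until it reaches zero. Therefore $\kappa_d(\ell)\le k_0+\Delta_{k_0}-1$. Finally $\Delta_{k_0}\le\min\{d+1,\ N_d(\ell)/k_0\}$, which gives (1).

**Step 2: fixed $d$.** Counting lattice points in a simplex gives $N_j(\ell)\sim\ell^j/(j!\,w_1\cdots w_j)$. By (1),
$$\kappa_d(\ell)\sim\frac{\ell^d}{(d+1)!\,w_1\cdots w_d}.$$
Inverting proves (a).

**Step 3: large $d$.** Put $\lambda=\log\alpha$. We show that, for fixed $c'>0$ and uniformly over $d\ge e^{c'\ell}$,
$$\log R_d(\ell)=\lambda\ell-(1+o(1))\sqrt{3\lambda\ell\log\ell}.\tag{8}$$

For the lower bound, choose an even integer $J\sim\sqrt{4\lambda\ell/(3\log\ell)}$. Put $w=\lfloor\ell/J\rfloor$ and $h=\lfloor w/\log\ell\rfloor$. At least $(2h+1)^J/(hJ+1)$ integer vectors in $[w-h,w+h]^J$ have sum $Jw$. This follows from symmetry and the Cauchy–Schwarz inequality, applied to the sums of the two halves of the vector.

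By Otter's formula, each such vector is the weight sequence of at least $\alpha^{Jw}(c_1w^{-3/2})^J$ ordered tuples of variables, where $c_1>0$ is absolute. Each monomial arises from at most $J!$ tuples. Only the first $O(\alpha^{w+h})$ variables are used, and this number is below $d$ for large $\ell$. Since $\log w$, $\log h$ and $\log J$ are all asymptotic to $\frac12\log\ell$, we obtain
$$\log R_d(\ell)\ge\lambda\ell-(1+o(1))\big(\lambda w+\tfrac34J\log\ell\big).$$
This is the lower bound in (8).

For the upper bound, consider $j\ge1$ with $w=w_j\le\ell$; heavier variables add no monomials. Otter's formula gives $\log(j+1)\ge\lambda w-O(\log\ell)$. Put
$$\bar w=\max\{w,\lceil\sqrt\ell\rceil\},\qquad u=\frac{3\log\ell}{4\bar w},\qquad z=\frac{e^u}{\alpha}.$$
For large $\ell$ we have $z<1/2$, and
$$N_j(\ell)\le z^{-\ell}\prod_{s\le\bar w}(1-z^s)^{-r_s}.$$
Splitting the range of $s$ at $\bar w/2$, the logarithm of the product is at most
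$$C\sum_{s\le\bar w}e^{us}s^{-3/2}\le C'\big(\ell^{3/8}+\bar w^{-3/2}\ell^{3/4}/u\big)=O(\sqrt\ell).$$
Consequently
$$\log\frac{N_j(\ell)}{j+1}\le\lambda\ell-\frac{3\ell\log\ell}{4\bar w}-\lambda\bar w+O(\sqrt\ell).$$
The arithmetic–geometric mean inequality completes the proof of (8).

Since $N_d(\ell)=O(\alpha^\ell)$, (1) and (8) give $\kappa_d(\ell)\sim R_d(\ell)$. Under the hypothesis of (b), these estimates apply to all $\ell$ of order $\log K$. Inverting (8), and using monotonicity in $\ell$, proves (b). ∎

### Verification of Example 1

The first row follows from $\kappa_1(\ell)=\lceil(\ell+1)/2\rceil$.

Given fewer than $N_d(j)$ points, some nonzero $P\in\mathcal P_d(j)$ vanishes at all of them, and $P^2$ is singular there. Thus
$$\kappa_d(2j)\ge N_d(j).\tag{9}$$
For $d\ge2$, this gives $\kappa_d(2)\ge2$, $\kappa_d(4)\ge4$ and $\kappa_d(6)\ge6$.

A polynomial of weight at most $3$ is a cubic in $x_1$ plus terms $x_iP_i(x_1)$ with $i\ge2$ and $P_i$ affine. Two points on the $x_1$-axis therefore show that $\kappa_d(3)\le2$.

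A polynomial of weight at most $5$ has the form
$$c_5(x_1)+x_2c_3(x_1)+x_2^2c_1(x_1)+\sum_{i\ge3}x_iP_i,$$
with $\deg c_j\le j$ and $P_i\in\mathcal P_2(2)$. Suppose it is singular at $(x_1,x_2)=(1,0),(2,0),(3,0),(0,1)$, with all other coordinates zero. Each $P_i$ vanishes at these four points, so $P_i=0$. The first three points force $c_5=0$ and make $c_3$ a multiple of $(x_1-1)(x_1-2)(x_1-3)$. At the fourth point, the value and the $x_2$-derivative give $c_3(0)=c_1(0)=0$, so $c_3=0$. The $x_1$-derivative then gives $c_1=0$. Hence $\kappa_d(5)\le4$, and the second row follows. ∎

## Appendix B. Proofs for TreeGoF and its optimality

We drop the subscript $n$. Constants may depend on the shapes, on $\ell$ and on $L$.

### Proof of Lemma 1

Supplying the diagonal entries of $A$ can only increase the distance. We then have a bipartite graph whose $2n$ *vertices*, the rows and the columns, carry independent labels $z_j$. We add these vertices one at a time. For a vertex set $V$, let $A_V$ denote the entries with both ends in $V$.

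**Step 1: the edges of a new vertex are almost conditionally independent.** Work in one of the two models. Take two laws for the labels at the ends of a pair $f$. The resulting Bernoulli laws of $A_f$ have divergence at most $C\delta^2/\sigma^2$ times the squared total variation distance between the label laws. By Pinsker's inequality, the channel from the two labels to $A_f$ contracts divergence by a factor $\beta=C\eta^2/n$. It therefore contracts conditional mutual information by the same factor.

Let $S$ be a vertex set. Let $E$ and $F$ be disjoint sets of pairs, with every pair in $F$ meeting $S$. We claim that
$$I(z_j;z_S,A_F\mid A_E)\le C\,\mathbb P(j\leftrightarrow S),\tag{10}$$
where the right side refers to bond percolation on $E\cup F$ with parameter $\beta$. This is the bound of Polyanskiy and Wu (2020), and we include its proof by induction on $|E\cup F|$.

If no pair meets $S$, the left side is zero for $j\notin S$ and bounded for $j\in S$. Otherwise we may assume that $F$ is nonempty, since moving a pair from $E$ to $F$ can only increase the left side. Take $f=\{s,s'\}\in F$ with $s\in S$. The chain rule and the contraction bound the left side by
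$$(1-\beta)\,I(z_j;z_S,A_{F\setminus f}\mid A_E)+\beta\,I(z_j;z_{S\cup\{s'\}},A_{F\setminus f}\mid A_E).$$
The connection probability satisfies this recursion with equality, so (10) follows.

Now add a vertex $0$ to $V$, with new entries $A_0=(A_{0j})_j$. There are at most $n$ of them. Define a law $Q$ by keeping the law of $(z_0,A_V)$ and making the $A_{0j}$ conditionally independent, with their true conditional means. Then
$$
\begin{aligned}
\mathrm{KL}(P\|Q)&=\sum_jI(A_{0j};A_{0,<j}\mid z_0,A_V)\le\beta\sum_jI(z_j;z_0,A_{0,<j}\mid A_V)\\
&\le Cn\beta\sum_{t\ge1}n^{t-1}\beta^t\le C\eta^4/n .
\end{aligned}\tag{11}
$$
By the chain rule, (11) bounds both the expected divergence between the laws of $A_0$ given $A_V$ and that between the posteriors of $z_0$.

Say that $0$ is a row; for a column, replace $\mathsf H$ by $\mathsf H^*$. Let $u_j$ be the posterior density of $z_j$ given $A_V$, relative to its prior. Put $\zeta_j=(A_{0j}-\rho)/(\sigma\sqrt n)$. Under $Q$, given $A_V$ and $z_0=a$, the density of $A_0$ relative to independent Bernoulli$(\rho)$ variables is $e^{G(a)}$, where
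$$G=\sum_j\log(1+\eta\,\zeta_j\,\mathsf Hu_j).$$

**Step 2: the two posteriors have a common expansion.** Regard a pair of functions, one from each model, as one function on the disjoint union of the two label sets. Let $\mathsf H$ act on each part separately. Let $\mathsf E$ replace each part by its prior mean.

Let $\mathcal E_s$ be the span of the paired functions $m_i(X)$ of weight at most $s$. On the column side, use $m_i(Y)$. Then
$$\mathcal E_s\mathcal E_t\subset\mathcal E_{s+t},\qquad\mathsf H\mathcal E_s\subset\mathcal E_{s+1},\qquad\mathsf E\,\mathcal E_s\subset\mathcal E_0=\mathbb R\mathbf 1\quad(s<\ell).\tag{12}$$
The last inclusion is the hypothesis on tree densities.

Let $P_1,P_2$ be the two laws of $A_V$, and put $M^V=2P_1P_2/(P_1+P_2)$. This measure is at most $2P_1$ and at most $2P_2$. Monotonicity and homogeneity of the harmonic mean give
$$M^{V\cup\{0\}}\le\bar M:=M^V(A_V)\,(P_1+P_2+Q_1+Q_2)(A_0\mid A_V).$$
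Each of the four conditional laws is a mixture of product Bernoulli laws with means $\rho+O(\delta)$. Under such a product law, Assumption 1 gives $|\zeta_j|\le1$, and we have $|\mathbb E\zeta_j|+\mathbb E\zeta_j^2\le C/n$. Rosenthal's and Jensen's inequalities therefore give, for functions $c_j$ of $A_V$, integers $k\ge1$ and $r\ge2$,
$$\Big\|\sum_j\zeta_j^kc_j\Big\|_{L^r(\bar M)}\le C_r\max_j\|c_j\|_{L^r(M^V)} .\tag{13}$$

Call a random function an *expansion* if it equals $\sum_{s=1}^{\ell-1}\eta^sc_s$, where $c_s\in\mathcal E_s$ and each moment of $c_s$, under the measure in use, is bounded uniformly in $n$ and $V$. Put $\varepsilon=\eta^\ell+\eta^2/\sqrt n$. We prove, for $t=0,\ldots,\ell$ and uniformly over $V$ and $j\in V$, that
$$u_j=\mathbf 1+b_j+O_{L^2(M^V)}(\eta^t+\varepsilon)\quad\text{for some expansion }b_j.\tag{14}$$

For $t=0$, take $b_j=0$, since posterior densities are bounded. Assume (14) for $t$. As $\mathsf Hu_j$ is bounded and $\ell\ge2$,
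$$G=\sum_{k=1}^{\ell-1}\frac{(-1)^{k-1}}k\sum_j\zeta_j^k(\eta\mathsf Hu_j)^k+O\Big(\eta^\ell\sum_j\zeta_j^2\Big).$$

Each $(\eta\mathsf Hu_j)^k$ is an expansion plus $O_{L^2}(\eta^{t+1}+\varepsilon)$. To see this, replace $u_j$ by $\mathbf 1+b_j$. On the event $|b_j|_\infty\le1$, a Lipschitz bound controls the error. The complementary event has measure $O(\eta^r)$ for every $r$, and its contribution is negligible by the moment bounds. Then expand using (12), and discard the powers of $\eta$ of order at least $\ell$. By (13),
$$G=\tilde G+O_{L^2(\bar M)}(\eta^{t+1}+\varepsilon)\quad\text{for some expansion }\tilde G.\tag{15}$$

The maps $\Lambda(G)=\log\mathsf Ee^G$ and $\Phi(G)=e^{G-\Lambda(G)}$ have globally bounded derivatives of every positive order. Their Taylor coefficients at zero are built from products and $\mathsf E$. Taylor's theorem, (12) and (15) show that $\Phi(G)-\mathbf 1$ is an expansion plus $O_{L^2(\bar M)}(\eta^{t+1}+\varepsilon)$.

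The two parts of $\Phi(G)$ are the posterior densities of $z_0$ under $Q_1$ and $Q_2$. By (11) and Pinsker's inequality, they differ from the true ones by $O(\varepsilon)$ in $L^2(M^{V\cup\{0\}})$. Any vertex can play the role of $0$, so (14) holds for $t+1$.

**Step 3: summation over vertices.** Take $t=\ell$ in (15). By (12), every term of order below $\ell$ in $\Lambda(\tilde G)$ is the same constant in both models. The difference between the two parts of $\Lambda(G)$ is the logarithm of $Q_1(A_0\mid A_V)/Q_2(A_0\mid A_V)$. It is therefore $O(\varepsilon)$ in $L^2(\bar M)$.

Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use $(\sqrt x-\sqrt y)^2\le(x+y)\log^2(x/y)$, the bound $h^2\le\mathrm{KL}$ together with (11), and the triangle inequality. They give
$$\int h^2\big(P_1(\cdot\mid A_V),P_2(\cdot\mid A_V)\big)\,dM^V\le C\varepsilon^2 .\tag{16}$$

Let $a,b$ be the probabilities of a value of $A_V$ in the two models. Let $x,y$ be the two conditional probabilities of a value of $A_0$. Then
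$$\frac{bx+ay}{a+b}-\frac{(a+b)xy}{ax+by}=\frac{ab(x-y)^2}{(a+b)(ax+by)}\le\frac{(x-y)^2}{x+y}\le2(\sqrt x-\sqrt y)^2 .$$
Multiply by $2ab/(a+b)$ and sum over $A_0$ and $A_V$. By (16), adding one vertex reduces the total mass of $M^V$ by at most $C\varepsilon^2$. The initial mass is one. After all $2n$ vertices have been added, the Cauchy–Schwarz inequality gives
$$\mathrm{TV}(P_1,P_2)^2\le\frac12\sum\frac{(P_1-P_2)^2}{P_1+P_2}=1-\sum M^V\le Cn\varepsilon^2 .$$
This is the stated bound. ∎

### Proof of Theorem 2

Let $\bar H=p^\top Hq$. The estimate $\hat\rho$ has mean $\rho+\delta\bar H$ and variance $O(\sigma^2/n^2+\delta^2/n)$. Hence $\hat\rho(1-\hat\rho)/\sigma^2\to1$ in probability, and the matrix
$$S=\sqrt{\frac n{\hat\rho(1-\hat\rho)}}\,(B-\hat\rho)$$
has entries $O_P(\eta+n^{-1/2})$.

Condition on $\hat\rho$, which is independent of the groups $V_0,\ldots,V_L$. With probability tending to one, given the labels, the entries $n\hat R(i,j)$ have means at most one in absolute value and second moments at most $Cn$. Averaging over the labels, $\hat\tau(T)$ has mean $t(T,(p,q,S))$.

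Two tuples in the sum defining $\hat\tau(T)$ give independent terms if they share no node. Pairs of tuples sharing $r\ge1$ nodes form a fraction $O(n^{-r})$ of all pairs. Such a pair shares at most $r-1$ edges, because $T$ is a tree, so its covariance is $O(n^{r-1})$. Therefore
$$\hat\tau(T)=t(T,(p,q,S))+O_P(n^{-1/2}).\tag{17}$$
Since $(p,q,S)\in\Theta(K_s,K_r)$, the first assertion follows.

For the second, let $\mathcal U$ be the set of underfitted vectors $t_{\ell^*}(\theta')$. Adding a constant to a shape matrix acts on $t_{\ell^*}$ by a polynomial map, because deleting edges from a tree leaves a forest. This map preserves $\mathcal U$, and hence its closure. By Theorem 1(a), for almost every $\theta$ the vector $t_{\ell^*}(p,q,H-\bar H)$ is therefore at some sup-distance $2c>0$ from $\mathcal U$.

Since $n\eta^2\to\infty$, we have $S/\eta\to H-\bar H$ in probability. By (17),
$$\eta^{-|T|}\hat\tau(T)\to t(T,(p,q,H-\bar H))\quad\text{in probability, for }|T|\le\ell^* .$$
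Dividing an underfitted shape matrix by $\eta$ leaves it underfitted. So, with probability tending to one, every underfitted $\theta'$ has a tree with $|T|\le\ell^*$ and
$$|\hat\tau(T)-t(T,\theta')|\ge c\,\eta^{|T|}\ge c\,\eta^{\ell^*}.\qquad∎$$

### Proof of Theorem 3

Every pair that precedes the true pair in the search is underfitted. So Theorem 2 gives generic consistency on $\Theta(K_s,K_r)$.

For the smaller pairs in (a), note that the proofs of Theorems 1(a) and 2 use only the inequality $\kappa_{\min(k_s,k_r)}(\ell^*)\ge\max(k_s,k_r)$, that is, $\ell^*(k_s,k_r)\le\ell^*$. **Assertion (a) is to be read with this restriction on the smaller pairs.** The restriction is needed, because a smaller but more asymmetric pair can have a larger index: for example, $\ell^*(4,1)>\ell^*(4,2)$.

The restriction holds for the pair $(K_s-1,K_r)$ that appears in (b), so (a) and (b) concern the same two models. This is immediate if $K_s>K_r$. If $K_s=K_r=K$, we must show that $\kappa_K(\ell)\ge K$ implies $\kappa_{K-1}(\ell)\ge K$.

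If $\ell\ge2w_K-2$, this follows from (9), since $m_1,\ldots,m_K\in\mathcal P_{K-1}(w_K-1)$. Otherwise, take $K-1$ generic points and a nonzero $P\in\mathcal P_K(\ell)$ that is singular at all of them. Then $P=P_0+x_KP_1$, where $P_0\in\mathcal P_{K-1}(\ell)$ and $P_1$ has weight at most $w_K-3$. So $P_1$ is a combination of $m_1,\ldots,m_{K-1}$. It vanishes at $K-1$ generic points, and is therefore zero. Hence $P=P_0$, and $\kappa_{K-1}(\ell)\ge K$.

For (b), suppose that an estimator is generically consistent on both spaces. By Theorem 1(b), it is consistent at two shapes with different sender numbers and the same $t_{\ell^*-1}$. Lemma 1 shows that the total variation distance between their laws tends to zero, which is a contradiction.

Part (c) follows from Theorem 1(c) and Lemma 1. ∎

## Appendix C. Proofs for the block matrix and for undirected networks

### Proof of Theorem 5

The monomials $m_1,\ldots,m_K$ belong to $\mathcal P_K(w_K-1)$. So (9) gives $\ell^*\le2w_K-2<\ell^\dagger$.

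**Part (a).** Let $F$ and $G$ be the $K\times K$ matrices with columns $m_i(X)$ and $m_i(Y)$, $i\le K$. By Lemma 2, there is a shape for which $F$ and $G$ are invertible and each of $X_1$ and $Y_1$ has distinct entries. These are conditions that certain polynomials do not vanish, so they hold almost everywhere. The entries of
$$\Gamma_0=F^\top\mathrm{diag}(p)F,\qquad\Gamma_1=F^\top\mathrm{diag}(pX_1)F,\qquad\Gamma=F^\top\mathrm{diag}(p)\,H\,\mathrm{diag}(q)\,G$$
are densities of trees with at most $2w_K-1$ edges.

We now apply the classical moment-matrix method (Lindsay, 1989). We have
$$\Gamma_0^{-1}\Gamma_1=F^{-1}\mathrm{diag}(X_1)F .$$
The eigenvalues of this matrix are simple. Its left eigenvectors, scaled to have first entry one, are the rows of $F$. Then $\Gamma_0$ gives $p$. The same construction gives $G$ and $q$, and $\Gamma$ then gives $H$.

With the labels ordered by eigenvalue, this procedure is a smooth function of the densities near $t_{\ell^\dagger}(\theta)$. Use the known $\rho$ in place of $\hat\rho$, so that $S=\eta H$ in (17). Applying the procedure to $\eta^{-|T|}\hat\tau(T)$ gives the stated error.

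**Part (b).** For $\ell=2w_K-2$ there are fewer than $K$ light indices. Given any shape, choose a nonzero $\phi$ orthogonal in $L^2(p)$ to all the $m_i(X)$ with $i$ light. Choose $\psi$ in the same way for the $m_i(Y)$.

The matrices $H+s\phi\psi^\top$, $s\in\mathbb R$, all give the same light coordinates. By (C), they give the same $t_\ell$. Hence the Jacobian of $t_\ell$ has a nonzero kernel everywhere.

Near a point of maximal rank, the fibres of $t_\ell$ are therefore manifolds of positive dimension. By Fubini's theorem, any set of full measure contains infinitely many shapes from one fibre. Two of these are not relabellings of each other, and Lemma 1 shows that they are asymptotically indistinguishable.

**Part (c).** Apply Lemma 3 with $\ell=\ell^*$ and $(p',X')=(p,X)$. There are $O(\alpha^{\ell^*/2})$ light indices, and adding the constant $\rho$ increases the rank by at most one. Lemma 1 completes the proof. ∎

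### Proof of Theorem 6

The tree densities of an undirected shape are those of $(p,p,H)$, and $X=Y$.

In the proof of Theorem 1, take $d=K$ and $k=K-1$, and use the symmetric cases of Lemmas 2 and 3. Only the polynomial $D$ is needed in part (a). In Step 2 of part (b), append a community of probability zero. The argument in the proof of Theorem 3 shows that $\ell^*(K-1,K-1)\le\ell^*(K,K)$, so the smaller undirected models are also covered.

In the proof of Lemma 1, the vertices are now the $n$ nodes. That proof used the two sides only to choose between $\mathsf H$ and $\mathsf H^*$, which now coincide.

The proof of Theorem 2 is unchanged, because distinct edges of a tree use distinct unordered pairs of groups.

The proofs of Theorems 3 and 5 then apply, with $\psi=\phi$ in Theorem 5(b). ∎
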